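# Towards Understanding Acceleration without Momentum in Single-Shuffle SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) is often run by shuffling the data once and reusing that order in every epoch. For least squares this is successive over-relaxation, which needs only $\sqrt\kappa$ epochs on certain structured problems with condition number $\kappa$. For general data, however, the known guarantees are linear in the inverse of the smallest eigenvalue. This paper determines how much a fixed order can accelerate when no structure is assumed. We view the order as a pattern of delays, analyze the generating function of the iterates, and control it through the effect of moving a single sample. Let $\ell\in[\frac1{2\kappa},1]$ be one minus the smallest ridge leverage score of the data. For every consistent least-squares problem, single-shuffle SGD with a constant learning rate reaches accuracy $\varepsilon$ in $\widetilde{\mathcal O}(\kappa\sqrt\ell\,\log\frac1\varepsilon)$ epochs with high probability. This interpolates between the rate of gradient descent and the fully accelerated rate. A matching lower bound holds for every fixed order and every constant learning rate. The result applies equally to cyclic coordinate descent on any convex quadratic that has a minimizer.

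## 1 Introduction

Training with SGD requires a rule for ordering the data. One may sample with replacement, reshuffle in each epoch, or shuffle once and keep the order. On least squares, the last rule is the cyclic Kaczmarz method. Equivalently, it is coordinate descent or successive over-relaxation (SOR) on the Gram matrix.

Young [1] discovered that SOR can be accelerated by its learning rate alone. If the matrix is *consistently ordered*, a rate close to $2$ lowers the number of epochs from $\kappa$ to $\sqrt\kappa$. Similar results hold under sign conditions or strong conditions on the triangular part of the matrix [2]–[4]. Gram matrices of data are dense and have mixed signs, so these results generally do not apply.

For a general matrix, the known bounds show no acceleration. Any order needs $\mathcal O(\kappa\log n)$ epochs with a tuned learning rate [5], and reordering removes the logarithm [6]. Sun and Ye [7] showed that cyclic sweeps can be much slower than randomized ones. They asked for a new quantity that explains when cyclic sweeps are fast. Yun, Sra and Jadbabaie [8] asked whether a single shuffle can be better than reshuffling and gradient descent. We address the following problem.

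> *Without sparsity, sign or distributional assumptions, when does a fixed order accelerate SGD, and by how much?*

Our approach comes from the study of delayed SGD by Deng et al. [9]. They collect a delayed recursion into a matrix generating function and compare two runs that differ in one sample. A fixed order is also a system of delays: sample $i$ sees the latest update of sample $j$ from either the current epoch or the previous one. We bound the resulting generating function on the unit circle. The estimate this requires comes from replacing the *position* of one sample in the order.

Our contributions are the following. Throughout, $\widetilde{\mathcal O}$ hides constants and powers of $\log(n/\delta)$, where $n$ is the sample size and $\delta$ is the failure probability.

- **Acceleration for arbitrary data.** Single-shuffle SGD needs $\widetilde{\mathcal O}(\kappa\sqrt\ell\log\frac1\varepsilon)$ epochs (Theorem 1). The bound is non-asymptotic, allows singular Gram matrices, and holds for all initial points at once. The shuffle is the only source of randomness.
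- **A matching lower bound.** There are problems on which every fixed order and every constant learning rate need $\Omega(\kappa\sqrt\ell\log\frac1\varepsilon)$ epochs (Theorem 2). Up to constants, they cover all values of $\ell$ and of the extreme eigenvalues in the ill-conditioned regime.
- **No tuning.** A schedule that knows neither $\kappa$ nor $\ell$ loses one more logarithm (Corollary 1).
- **Keeping the order matters.** On problems with bounded absolute row sums, reshuffling and sampling with replacement cannot accelerate (Proposition 2).

## 2 Related work

**Over-relaxation.** Convergence of SOR for positive definite matrices goes back to Ostrowski and Reich; see [3] and [10]. Square-root acceleration is known for consistently ordered matrices [1] and for Stieltjes matrices [2], [3]. It also holds under an operator inequality on the triangular part [4], discussed in Remark 2. Worst-case behavior of cyclic sweeps is studied in [5], [7], [11], [12]. Shao [13] averages the iterates of cyclic reflections, with a cost governed by the eigengap of their product, and discusses worst-case and random matrices.

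**Random orders and acceleration.** Let $\lambda$ be the smallest positive eigenvalue of the normalized Gram matrix. Sampling with replacement needs $\mathcal O(1/\lambda)$ epochs [14], [15], and adding momentum gives $\mathcal O(1/\sqrt\lambda)$ [16]. Shuffled and independent sampling are compared in [8] and [17]–[19]. Gradient descent can be accelerated without momentum by occasional very long steps [20]. In our setting the learning rate is constant, and no step increases the distance to the solution.

**Generating functions and stability.** Arjevani, Shamir and Srebro [21] used generating functions for the optimization error of delayed SGD. Deng et al. [9] combined them with a replace-one analysis. We borrow this combination but use none of their theorems. Our probabilistic tool is the matrix Efron–Stein inequality [22]. The cutoff argument in Lemma 2 is a discrete version of the way resolvent bounds are converted into semigroup bounds in [23], [24].

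The closest work is that of Oswald and Zhou [6], who also study SOR after reordering. Their analysis controls the *norm* of the triangular part of the Gram matrix and gives $\mathcal O(\kappa)$ epochs. We control its *quadratic form on slow directions*, which can be polynomially smaller. To our knowledge, Theorem 1 is the first accelerated guarantee for a shuffled order on general matrices.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{S_p}$ for the Schatten norm, and $v^*$ for the conjugate transpose. Real matrices also act on complex vectors.

### 3.1 Problem formulation

We minimize $\frac12\sum_{i=1}^n(x_i^\top w-y_i)^2$ over $w\in\mathbb R^d$, where $n\ge2$.

**Assumption 1.** Each $x_i$ has unit norm, and the equations $x_i^\top w=y_i$ have a common solution.

Let $X$ have rows $x_i^\top$, let $V$ be their span, and let $G=XX^\top$. Denote by $\lambda$ and $\Lambda$ the smallest positive and the largest eigenvalue of $G$, and put $\kappa=\Lambda/\lambda$. Note that $1\le\Lambda\le n$. A step on sample $i$ is

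$$w\leftarrow w-\eta\,(x_i^\top w-y_i)\,x_i,\qquad 0<\eta<2 .$$

Steps with $\eta\ge2$ never reduce the distance to a solution. Let $w_*$ be the solution nearest to $w_0$. The error after $k$ epochs is $e_k=w_k-w_*\in V$.

**Remark 1.** Every positive semidefinite $G$ with unit diagonal has the form $XX^\top$. Consider coordinate descent on $Q(\alpha)=\frac12\alpha^\top G\alpha-y^\top\alpha$, with $y$ in the range of $G$. Then $w=X^\top\alpha$ follows the iteration above, and $\|w-w_*\|^2=2(Q(\alpha)-\min Q)$. Our results therefore cover cyclic coordinate descent, including for regression with noisy labels.

### 3.2 Shuffled gradient methods

Give sample $i$ a time stamp $s_i$ and process the samples in increasing order of their stamps. *Single-shuffle SGD* draws $s_1,\dots,s_n$ independently and uniformly from $[0,1]$, once. Define

$$L_{ij}=G_{ij}\mathbf 1\{s_j<s_i\},\qquad K=L-L^\top,\qquad \theta=\frac2\eta-1>0 .$$

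The antisymmetric matrix $K$ has entries $G_{ij}\operatorname{sign}(s_i-s_j)$ and records the delays. Small $\theta$ corresponds to $\eta$ close to $2$.

### 3.3 Redundancy and stability

**Definition 1 (redundancy).** The redundancy of the data is

$$\ell=\max_i\big[\lambda(G+\lambda I)^{-1}\big]_{ii}.$$

Thus $1-\ell$ is the smallest ridge leverage score [25] at regularization $\lambda$. The matrix $\lambda(G+\lambda I)^{-1}$ has eigenvalues in $[\frac1{2\kappa},1]$ and trace at least $\frac12$. Hence

$$\max\Big\{\frac1{2\kappa},\frac1{2n}\Big\}\le\ell\le1. \tag{1}$$

The following published result converts replace-one stability into a norm bound.

**Lemma 1** (matrix Efron–Stein [22, Theorem 4.2]). *Let $H$ be a bounded Hermitian matrix function of independent variables $s_1,\dots,s_n$. Let $H^{(i)}$ be its value when $s_i$ is replaced by an independent copy, and put $W=\frac12\sum_i\mathbb E[(H-H^{(i)})^2\mid s]$. For every integer $p\ge1$,*

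$$\big(\mathbb E\|H-\mathbb EH\|_{S_{2p}}^{2p}\big)^{1/2p}\le\sqrt{2(2p-1)}\,\big(\mathbb E\|W\|_{S_p}^p\big)^{1/2p}.$$

## 4 Error decay via generating function derivations

Suppose an epoch starts with error $e$, and sample $i$ adds $\Delta_ix_i$ to it. Then

$$\Delta_i=-\eta\,x_i^\top\Big(e+\sum_{s_j<s_i}\Delta_jx_j\Big).$$

Since $L=\frac12(G-I+K)$, the error $Te$ at the end of the epoch satisfies

$$A\Delta=-2Xe,\qquad Te=e+X^\top\Delta,\qquad A:=\theta I+G+K. \tag{2}$$

The matrix $A$ is invertible because its symmetric part is positive definite. We regard $T$ as an operator on $V$ and on its complexification. Expanding the square in (2) gives the classical energy identity

$$\|Te\|^2=\|e\|^2-\operatorname{Re}(\Delta^*A\Delta)+\Delta^*G\Delta=\|e\|^2-\theta\|\Delta\|^2. \tag{3}$$

The errors have the generating function

$$\sum_{k\ge0}e_k\zeta^k=(I-\zeta T)^{-1}e_0 .$$

Because $T$ is not normal, its eigenvalues alone do not give a useful finite-time bound. We instead bound the denominator $I-\zeta T$ from below on the unit circle.

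**Lemma 2.** *Suppose $\|T\|\le1$ and $\|(I-\zeta T)e\|\ge\|e\|/N$ for all $e$ and all $|\zeta|=1$. Then $\|T^{2m}\|\le\sqrt3\,N/m$ for every integer $m\ge1$.*

*Proof.* Let $e_k=T^ke_0$, and let $\chi_k=\min\{k,2m-k\}$ for $0\le k\le2m$. Then

$$(I-\zeta T)\sum_{k=0}^{2m}\chi_ke_k\zeta^k=\sum_{k=1}^{2m}(\chi_k-\chi_{k-1})e_k\zeta^k .$$

Apply the hypothesis at each $\zeta$ and integrate over the circle. Parseval's identity gives

$$\sum_k\chi_k^2\|e_k\|^2\le N^2\sum_{k=1}^{2m}\|e_k\|^2 .$$

The norms $\|e_k\|$ are non-increasing, and $\sum_k\chi_k^2\ge2m^3/3$. Hence $\frac23m^3\|e_{2m}\|^2\le2mN^2\|e_0\|^2$. ∎

To state what is needed from the order, put

$$\|v\|_+=\|v\|+\|X^\top v\|/\sqrt\lambda,\qquad v\in\mathbb C^n .$$

**Definition 2 (balanced order).** An order is *$\theta$-balanced* if, for all $u,v\in\mathbb C^n$,

$$|v^*Kv|\le\theta\,\|v\|\,\|v\|_+\qquad\text{and}\qquad|u^*Kv|\le\theta\,\|u\|_+\|v\|_+ . \tag{4}$$

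**Proposition 1.** *Let $\theta=2/\eta-1\ge\sqrt{\lambda\Lambda}$, and let the order be $\theta$-balanced. Then the hypothesis of Lemma 2 holds with $N=50\theta/\lambda$. Consequently, for all $k\ge0$,*

$$\|T^k\|\le2\exp\Big(-\frac{k\lambda}{600\,\theta}\Big).$$

**Remark 2.** The classical sufficient condition [4] is $(G+K)(G+K)^\top\preceq\Gamma G$ with a moderate $\Gamma$. For a unit vector $u$ with $Gu=\lambda u$, it forces $\|Ku\|^2\le\Gamma\lambda$. In a random order, however,

$$\mathbb E[(Ku)_i\mid s_i]=(2s_i-1)(\lambda-1)u_i,$$

so $\mathbb E\|Ku\|^2\ge(1-\lambda)^2/3$. Condition (4) allows $Ku$ to be large, provided it is nearly orthogonal to the slow directions.

## 5 Convergence rate of single-shuffle SGD

By Proposition 1, it remains to find how balanced a random order is. Moving one sample changes $K$ by a matrix of rank at most two. Redundancy controls the size of this change on the slow directions. For $\delta\in(0,1)$, define

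$$p=\lceil\ln(4n/\delta)\rceil,\qquad \theta_*=500\,p^{3/2}\Lambda\sqrt\ell .$$

We have not optimized the constants. The remaining proofs are in the supplementary materials.

**Lemma 3.** *With probability at least $1-\delta$, a uniformly random order is $\theta_*$-balanced.*

**Theorem 1.** *Let Assumption 1 hold. With probability at least $1-\delta$ over the shuffle, the following holds for every $\eta\le2/(1+\theta_*)$, every $w_0$ and every $k$:*

$$\|w_k-w_*\|\le2\exp\Big(-\frac{k}{600}\cdot\frac{\eta\lambda}{2-\eta}\Big)\|w_0-w_*\| .$$

*In particular, with $\eta=2/(1+\theta_*)$, relative error $\varepsilon$ is reached within*

$$\mathcal O\Big(\kappa\sqrt\ell\;\ln^{3/2}\frac{4n}\delta\;\ln\frac2\varepsilon\Big)\ \text{epochs}.$$

By (1), the factor $\kappa\sqrt\ell$ lies between $\sqrt{\kappa/2}$ and $\kappa$. Up to logarithms, single-shuffle SGD thus gains a factor $1/\sqrt\ell$ over constant-step gradient descent. It gains a factor $1/(\Lambda\sqrt\ell)$ over sampling with replacement. The next theorem shows that no other order or learning rate improves the bound.

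**Theorem 2.** *Let $q\ge4$ and $b\ge2$ be integers, and let $0<\lambda\le1/(24b)$. There is a problem with $n=q+b$ samples whose Gram matrix has smallest eigenvalue $\lambda$ and satisfies*

$$\frac q2\le\Lambda\le q,\qquad\frac1{2b}\le\ell\le\frac1b .$$

*On this problem, for every fixed order and every $\eta\in(0,2)$, the spectral radius $\varrho$ of $T$ obeys*

$$\varrho^2\ge1-\frac{102}{\kappa\sqrt\ell}.$$

Since $\|T^k\|\ge\varrho^k$, some initial point needs $\Omega(\kappa\sqrt\ell\ln\frac1\varepsilon)$ epochs once $\kappa\sqrt\ell\ge204$.

**Remark 3.** Jensen's inequality gives $\ell\ge\lambda/(1+\lambda)$ for all data. So for small $\lambda$, Theorem 2 covers every possible triple $(\lambda,\Lambda,\ell)$ up to constants. Its examples have $n\le2\kappa$. The worst-case number of epochs is therefore $\kappa\sqrt\ell\ln\frac1\varepsilon$, up to logarithmic factors. Individual problems may of course be easier.

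## 6 Extension to unknown parameters and changing orders

Theorem 1 holds for all admissible learning rates on the same event, and by (3) no learning rate increases the error. One can therefore try several rates in turn.

**Corollary 1.** *Fix one random order. Consider the values $\theta=500p^{3/2}2^j$ for integers $j$ with $(2n)^{-1/2}\le2^j\le2n$. In stage $r=0,1,2,\dots$, run $2^r$ consecutive epochs with each of these values. With probability at least $1-\delta$, relative error $\varepsilon$ is reached within $\mathcal O(\kappa\sqrt\ell\,p^{5/2}\ln\frac2\varepsilon)$ epochs.*

The order, in contrast, has to be kept. Let $R=\max_i\sum_{j\ne i}|G_{ij}|$.

**Proposition 2.** *Suppose $2\lambda\exp(2R)\le1$, and let $\eta\in(0,2)$. Both for sampling with replacement and for reshuffling in every epoch, there is a unit initial error $e_0\in V$ such that*

$$\mathbb E\|e_k\|\ge\big(1-2\lambda\exp(2R)\big)^k\qquad\text{for all }k .$$

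Since $\Lambda\le1+R$, both methods need $\Omega(\kappa)$ epochs when $R$ is bounded. On such problems a single shuffle is faster than either by a factor $1/\sqrt\ell$, up to logarithms. This answers the question in the title of [8] for large learning rates. We do not address the small-step matrix inequalities conjectured there.

## 7 Illustrative examples

We report no numerical experiments. Instead, we evaluate the bound in three settings, omitting the factor $\ln\frac1\varepsilon$.

**Linearly independent samples.** If $G$ is invertible, then

$$\tfrac12\lambda G^{-1}\preceq\lambda(G+\lambda I)^{-1}\preceq\lambda G^{-1}.$$

The entry $(G^{-1})_{ii}$ is the inverse squared distance from $x_i$ to the span of the other samples. In coordinate descent for regression, it is the variance inflation factor of feature $i$. Theorem 1 gives

$$\widetilde{\mathcal O}\Big(\Lambda\sqrt{\max_i(G^{-1})_{ii}/\lambda}\Big)\ \text{epochs}.$$

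For bounded $\Lambda$ and bounded variance inflation, this matches the $1/\sqrt\lambda$ rate of momentum methods [16].

**A few delocalized slow directions.** Let $\Pi$ be the spectral projector of $G$ onto $[0,\beta)$. Then

$$\ell\le\max_i\Pi_{ii}+\lambda/\beta .$$

If $\Lambda/\beta=\mathcal O(1)$ and $\max_i\Pi_{ii}=\mathcal O(1/\kappa)$, then $\widetilde{\mathcal O}(\sqrt\kappa)$ epochs suffice. The matrix may be dense and may have any sign pattern.

**A power law of small eigenvalues.** Suppose the diagonal of $(G+\lambda I)^{-1}$ is constant, as happens when $G$ is invariant under a transitive permutation group. Suppose also that for every $t\ge\lambda$, at most $cn(t/\Lambda)^s$ eigenvalues are at most $t$, where $s>0$ and $s\ne1$. Summing over dyadic intervals gives $\ell=\mathcal O(\kappa^{-\min\{s,1\}})$. Hence $\widetilde{\mathcal O}(\kappa^{1-\min\{s,1\}/2})$ epochs suffice.

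## 8 Conclusion and future work

We analyzed a fixed data order as a pattern of delays. A bound on the generating function, combined with a replace-one estimate for the shuffle, shows that single-shuffle SGD solves every consistent least-squares problem in $\widetilde{\mathcal O}(\kappa\sqrt\ell\log\frac1\varepsilon)$ epochs. In the worst case, no fixed order and constant learning rate can do better.

The result has limits. It gives no acceleration when $\ell$ is of constant order, for example when $n\ge2d$. We have not determined the correct logarithmic factor, and the lower bound concerns one learning rate shared by all samples. Sample-dependent learning rates and non-quadratic losses remain open.

---

# Supplementary materials

## A Proof of Proposition 1

Let $e$ be a unit vector in the complexification of $V$, and let $|\zeta|=1$. Put $f=(I-\zeta T)e$ and $\phi=\|f\|$. Assume for a contradiction that

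$$\phi<\frac{\lambda}{50\theta}.$$

Since $\theta\ge\sqrt{\lambda\Lambda}\ge\lambda$, we also have $\phi<1/50$. Let $\Delta$ be as in (2), and put $h=X^\top\Delta=Te-e$.

**Step 1: the increment is small.** We have $\|Te\|=\|e-f\|\ge1-\phi$. By (3), $\theta\|\Delta\|^2\le2\phi$. Hence

$$\|\Delta\|\le\frac{\sqrt\lambda}{5\theta},\qquad\|h\|\le\sqrt\Lambda\,\|\Delta\|\le\frac15. \tag{5}$$

**Step 2: the epoch barely moves $e$.** Let $z=\bar\zeta$. Then $Te=z(e-f)$, so

$$h=(z-1)e-zf. \tag{6}$$

This gives $|z-1|\le\|h\|+\phi<1$. Therefore $\operatorname{Re}z>0$, which implies $|z-1|\le\sqrt2\,|\operatorname{Im}z|$.

By (2), $\Delta^*A\Delta=-2h^*e$. The number $\Delta^*K\Delta$ is purely imaginary, while $\Delta^*(\theta I+G)\Delta$ is real. Taking imaginary parts and using (6),

$$|\Delta^*K\Delta|=2|\operatorname{Im}h^*e|\ge2|\operatorname{Im}z|-2\phi .$$

Using (6) again,

$$\|h\|\le\sqrt2\,|\operatorname{Im}z|+\phi\le|\Delta^*K\Delta|+3\phi .$$

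The first inequality in (4), together with Step 1, gives

$$|\Delta^*K\Delta|\le\theta\|\Delta\|^2+\frac{\theta\|\Delta\|\,\|h\|}{\sqrt\lambda}\le2\phi+\frac{\|h\|}5 .$$

Thus $\|h\|\le\frac{25}4\phi\le\frac\lambda{8\theta}$. With (5), this yields

$$\|\Delta\|_+\le\Big(\frac15+\frac18\Big)\frac{\sqrt\lambda}\theta\le\frac{\sqrt\lambda}{3\theta}. \tag{7}$$

**Step 3: testing the epoch equation.** Since $e$ lies in the span of the samples, there is $u\in\mathbb C^n$ with $X^\top u=e$ and $\|u\|\le1/\sqrt\lambda$. In particular, $\|u\|_+\le2/\sqrt\lambda$.

By (2), $u^*A\Delta=-2\|e\|^2=-2$. Also $u^*G\Delta=e^*h$. The second inequality in (4), together with (5) and (7), gives

$$2\le\theta\|u\|\,\|\Delta\|+\|h\|+\theta\|u\|_+\|\Delta\|_+\le\frac15+\frac15+\frac23 .$$

This is a contradiction, so the hypothesis of Lemma 2 holds with $N=50\theta/\lambda$.

**Step 4: extracting the coefficients.** Take $m=\lceil4N\rceil\le201\theta/\lambda$. Lemma 2 gives $\|T^{2m}\|\le\frac12$. Since $\|T\|\le1$,

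$$\|T^k\|\le2\cdot2^{-k/(2m)}\le2\exp\Big(-\frac{k\lambda}{600\theta}\Big).\qquad∎$$

## B Proof of Lemma 3

Put $F=G-I$. This matrix has zero diagonal, and $\|F\|\le\Lambda$. We also use the standard bound

$$\|K\|\le\lceil\log_2n\rceil\,\Lambda\le2p\Lambda, \tag{8}$$

which holds for every order. To prove it, sort the samples by their stamps and halve the index set recursively. This writes $K$ as a sum of at most $\lceil\log_2n\rceil$ block-diagonal matrices. Each block has the form $\begin{pmatrix}0&-C^\top\\C&0\end{pmatrix}$, with $C$ a submatrix of $G$.

### B.1 Moving one sample

Let $B$ be a deterministic symmetric matrix that commutes with $G$ and has $\|B\|\le1$. Suppose its columns $b_i$ satisfy $\|b_i\|^2\le\beta$. We claim that

$$\mathbb P\big(\|BKB\|>165\,p^{3/2}\Lambda\sqrt\beta\big)\le\frac\delta{4n}. \tag{9}$$

The matrix $Y=BKB$ is antisymmetric and has mean zero. Define

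$$g_i(t)=\sum_jF_{ij}\operatorname{sign}(t-s_j)\,b_j .$$

Since $F_{ii}=0$, this function does not depend on $s_i$. Replacing $s_i$ by an independent copy $s_i'$ gives

$$Y-Y^{(i)}=b_ir_i^\top-r_ib_i^\top,\qquad r_i=g_i(s_i)-g_i(s_i').$$

Let $H=\sqrt{-1}\,Y$, which is Hermitian. Then

$$(H-H^{(i)})^2\preceq2\|r_i\|^2b_ib_i^\top+2\|b_i\|^2r_ir_i^\top .$$

Write $\mathbb E'$ for the expectation over the copies. The matrix $W$ of Lemma 1 satisfies $0\preceq W\preceq W_1+W_2$, where

$$W_1=\sum_i\mathbb E'\|r_i\|^2\,b_ib_i^\top,\qquad W_2=\beta\sum_i\mathbb E'\,r_ir_i^\top .$$

**Bound on $W_2$.** Let $D_t=\operatorname{diag}(\operatorname{sign}(t-s_j))$. Then

$$\sum_ig_i(s_i)g_i(s_i)^\top=BK^\top KB,\qquad\sum_ig_i(t)g_i(t)^\top=BD_tF^2D_tB .$$

Use $r_ir_i^\top\preceq2g_i(s_i)g_i(s_i)^\top+2g_i(s_i')g_i(s_i')^\top$, and integrate the second identity over $t\in[0,1]$. By (8),

$$\|W_2\|\le2\beta(\|K\|^2+\|F\|^2)\le10p^2\beta\Lambda^2 .$$

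**Bound on $W_1$.** For fixed $t$, the vector $g_i(t)$ is a sum of independent terms. Its mean is $(2t-1)$ times the $i$-th column of $BF$. Because $BF=FB$, the mean equals $(2t-1)Fb_i$ and has norm at most $\Lambda\sqrt\beta$.

For the centered part, note that

$$\sum_jF_{ij}^2\|b_j\|^2\le\beta(F^2)_{ii}\le\beta\Lambda^2 .$$

We use symmetrization and the Khintchine–Kahane inequality

$$\Big(\mathbb E\Big\|\sum_j\epsilon_ja_j\Big\|^{2p}\Big)^{1/2p}\le\sqrt{2p-1}\,\Big(\sum_j\|a_j\|^2\Big)^{1/2},$$

where the $\epsilon_j$ are independent random signs. They give

$$\big(\mathbb E\|g_i(t)\|^{2p}\big)^{1/2p}\le\big(1+2\sqrt{2p-1}\big)\Lambda\sqrt\beta\le3\sqrt{2p}\,\Lambda\sqrt\beta .$$

Both $s_i$ and $s_i'$ are independent of the function $g_i$. Hence $\mathbb E\|r_i\|^{2p}\le(72p\beta\Lambda^2)^p$.

Since $\sum_ib_ib_i^\top=B^2\preceq I$, we have $\|W_1\|\le\max_i\mathbb E'\|r_i\|^2$. Jensen's inequality then gives

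$$\mathbb E\|W_1\|^p\le n\,(72p\beta\Lambda^2)^p .$$

**Combining the bounds.** We have $\|W\|_{S_p}^p\le n\|W\|^p$ and $n^{1/p}\le3$. Lemma 1 yields

$$\big(\mathbb E\|Y\|^{2p}\big)^{1/2p}\le2\sqrt p\;n^{1/p}\big(82p^2\beta\Lambda^2\big)^{1/2}\le55\,p^{3/2}\Lambda\sqrt\beta .$$

By Markov's inequality, the probability in (9) is at most $9^{-p}\le\delta/(4n)$.

### B.2 All spectral scales

For $j\ge0$, let

$$B_j=\big(2^j\lambda\,(G+2^j\lambda I)^{-1}\big)^{1/2},\qquad D=165\,p^{3/2}\Lambda\sqrt\ell .$$

Then $\|B_j\|\le1$ and $B_j^2\preceq2^jB_0^2$. So the columns of $B_j$ have squared norm at most $2^j\ell$.

Apply (9) for $0\le j\le\lceil\log_2(2n)\rceil$, which is at most $4n$ values. With probability at least $1-\delta$,

$$\|B_jKB_j\|\le2^{j/2}D \tag{10}$$

for all these $j$. For larger $j$, we have $2^j\ell\ge1$ by (1), and (10) follows from (8). Thus (10) holds for every $j\ge0$.

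Next, observe that

$$\|B_j^{-1}v\|^2=\|v\|^2+\frac{\|X^\top v\|^2}{2^j\lambda}.$$

The case $j=0$ of (10) gives $|u^*Kv|\le D\|u\|_+\|v\|_+$. This is the second inequality in (4).

For the first inequality, let $v\ne0$, and choose the least $j\ge0$ with $2^j\lambda\|v\|^2\ge\|X^\top v\|^2$. Then $\|B_j^{-1}v\|^2\le2\|v\|^2$. By minimality of $j$, we also have $2^{j/2}\|v\|\le\sqrt2\,\|v\|_+$. Hence

$$|v^*Kv|\le2^{j/2}D\cdot2\|v\|^2\le2\sqrt2\,D\,\|v\|\,\|v\|_+ .$$

Since $2\sqrt2\,D\le\theta_*$, the order is $\theta_*$-balanced. ∎

## C Proof of Theorem 1 and Corollary 1

The condition $\eta\le2/(1+\theta_*)$ means that $\theta\ge\theta_*$. On the event of Lemma 3, the order is $\theta$-balanced for every such $\theta$. By (1),

$$\theta_*^2\ge2\Lambda^2\ell\ge\lambda\Lambda .$$

Proposition 1 therefore applies, and $\lambda/\theta=\eta\lambda/(2-\eta)$. At $\theta=\theta_*$ we have $\theta/\lambda=500p^{3/2}\kappa\sqrt\ell$. This proves Theorem 1.

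For Corollary 1, note that $(2n)^{-1/2}\le\Lambda\sqrt\ell\le n$. The grid has $\mathcal O(\log n)$ values, and one of them lies in $[\theta_*,2\theta_*]$. Consider the first stage with

$$2^r\ge1200\,(\theta_*/\lambda)\ln(2/\varepsilon).$$

In this stage, the run with that value multiplies the error by at most $\varepsilon$. By (3), no other epoch increases the error. The number of epochs through this stage is $\mathcal O(2^r\log n)$. ∎

## D Proof of Theorem 2

### D.1 The instance

Put $\lambda'=b\lambda\le1/24$ and $c=1-\lambda'$. Let $G=G_1\oplus G_2$, where both blocks have unit diagonal.

- The block $G_1$ has size $b$ and off-diagonal entries $-(1-\lambda)/(b-1)$. It has eigenvalue $\lambda$ on $u=\mathbf 1/\sqrt b$. On $u^\perp$ it has eigenvalue $\beta=1+\frac{1-\lambda}{b-1}\in[1,2]$.
- The block $G_2$ has size $q$ and off-diagonal entries $c$. Its eigenvalues are $\lambda'$ and $q-(q-1)\lambda'$. This is the matrix family used in [7], [11].

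Thus $G$ is positive definite, its smallest eigenvalue is $\lambda$, and $q/2\le\Lambda\le q$. On the first block, the diagonal entries of $\lambda(G+\lambda I)^{-1}$ lie in $[\frac1{2b},\frac1{2b}+\lambda]$. On the second block they are at most $\frac1{b+1}$. Hence $\frac1{2b}\le\ell\le\frac1b$.

By (2), $TX^\top=X^\top M$ with $M=I-2A^{-1}G$. So $T$ is similar to $M$, which is the epoch matrix of coordinate descent. The two blocks do not interact, and each is invariant under permutations. It therefore suffices to treat each block in its natural order. Let $\varrho_1$ and $\varrho_2$ be the two spectral radii.

A number $z\ne1$ is an eigenvalue of $M$ with eigenvector $v$ exactly when

$$(\theta I+K)v=\mu Gv,\qquad\mu=\frac{1+z}{1-z}.$$

Pairing this equation with $v$ and taking real parts gives

$$1-|z|^2=|1-z|^2\operatorname{Re}\mu=|1-z|^2\,\frac{\theta\|v\|^2}{v^*Gv}. \tag{11}$$

### D.2 The first block

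We show that $1-\varrho_1^2\le32\lambda/\theta$.

Suppose first that $\theta^2\le8\lambda$. Each coordinate update has determinant $1-\eta$, so $\varrho_1\ge|1-\eta|$, which is Kahan's bound [2]. Hence

$$1-\varrho_1^2\le\eta(2-\eta)=\eta^2\theta\le4\theta\le32\lambda/\theta .$$

Now suppose that $\theta^2>8\lambda$. The absolute row and column sums of $K$ are at most $1$, so $\|K\|\le1$. For real $\mu\ge\mu_0:=\theta/(2\lambda)$, consider the matrix $\mu G_1-\theta I-K$.

Its compression to $u^\perp$ has symmetric part $(\mu\beta-\theta)I$, and $\mu\beta-\theta\ge\theta/(4\lambda)$. The compression is therefore invertible, and its inverse has norm at most $4\lambda/\theta$. Since $u^\top Ku=0$, the Schur complement on $u$ equals

$$\mu\lambda-\theta+r(\mu),\qquad|r(\mu)|\le4\lambda/\theta<\theta/2 .$$

This is a continuous real function of $\mu$. It is negative at $\mu_0$ and tends to infinity, so it vanishes at some $\mu>\mu_0$. The corresponding eigenvalue $z=(\mu-1)/(\mu+1)$ satisfies

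$$1-z^2\le4/\mu\le8\lambda/\theta .$$

### D.3 The second block

We show that $1-\varrho_2^2\le324\,\theta\lambda'/q^2$.

List the successive coordinate values produced by the sweeps as $\alpha_t$. They obey the delayed recurrence

$$\alpha_t=(1-\eta)\alpha_{t-q}-\eta c\sum_{j=1}^{q-1}\alpha_{t-j}.$$

If $\alpha_t=\omega^t$ solves this recurrence with $\omega\notin\{0,1\}$, then $z=\omega^q$ is an eigenvalue of $M$. Since $\sum_{j=1}^{q-1}\omega^j=\frac{z-1}{\omega-1}-1$, the characteristic equation becomes

$$(1-z)\Big(\theta+\lambda'+c\,\frac{\omega+1}{\omega-1}\Big)=2\lambda'. \tag{12}$$

For $|1-z|\le1/3$, use the principal logarithm to define

$$\omega(z)=\exp\Big(\frac{2\pi i+\log z}q\Big)=\exp(a+i\varphi).$$

Since $|\log z|\le0.41$, we have $|a|\le0.41/q$ and $5.87/q\le\varphi\le6.70/q\le1.7$. Consequently,

$$\sin\varphi\ge\frac\varphi2\ge\frac{2.9}q,\qquad\cosh a-\cos\varphi\le a^2+\frac{\varphi^2}2\le\frac{23}{q^2}.$$

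It follows that

$$\Big|\operatorname{Im}\frac{\omega+1}{\omega-1}\Big|=\frac{\sin\varphi}{\cosh a-\cos\varphi}\ge\frac q8 .$$

As $c\ge23/24$, the second factor in (12) has modulus at least $q/9$. Consider the continuous map

$$z\mapsto1-2\lambda'\Big(\theta+\lambda'+c\,\frac{\omega(z)+1}{\omega(z)-1}\Big)^{-1}.$$

It sends the disc $|1-z|\le1/3$ into the disc $|1-z|\le18\lambda'/q$, which is contained in the first. By Brouwer's theorem it has a fixed point. This point solves (12), so it is an eigenvalue with $0<|1-z|\le18\lambda'/q$.

Since $G_2\succeq\lambda'I$, equation (11) gives $1-|z|^2\le324\,\theta\lambda'/q^2$.

### D.4 Combining the blocks

The minimum of the two bounds is at most their geometric mean, in which $\theta$ cancels:

$$1-\varrho^2\le\Big(\frac{32\lambda}\theta\cdot\frac{324\,\theta b\lambda}{q^2}\Big)^{1/2}\le\frac{102\,\lambda\sqrt b}q\le\frac{102}{\kappa\sqrt\ell}.$$

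The last step uses $\kappa\le q/\lambda$ and $\ell\le1/b$. ∎

## E Proof of Proposition 2

In both schemes the epochs are independent. Hence $\mathbb Ee_k=\bar T^ke_0$, where $\bar T$ is the mean epoch matrix. By Jensen's inequality, it suffices to find an eigenvalue of $\bar T$ on $V$ that is at least $1-2\lambda\exp(2R)$. Let $v\in V$ be a unit vector with $X^\top Xv=\lambda v$.

With replacement, $\bar T=(I-\eta X^\top X/n)^n$. The vector $v$ has eigenvalue $(1-\eta\lambda/n)^n\ge1-2\lambda$.

With reshuffling,

$$\bar T=I-\eta X^\top SX,\qquad S=\mathbb E(I+\eta L)^{-1}=\sum_{j\ge0}(-\eta)^j\,\mathbb EL^j .$$

Reversing the order transposes $L$, so each $\mathbb EL^j$ is symmetric. An entry of $L^j$ is a sum over paths through $j+1$ distinct indices with decreasing stamps. A given path has decreasing stamps with probability $1/(j+1)!$.

The absolute row sums of $\mathbb EL^j$, and hence its norm, are therefore at most $R^j/(j+1)!$. It follows that $\|S\|\le\exp(2R)$ and

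$$v^\top\bar Tv\ge1-2\lambda\exp(2R).$$

The matrix $\bar T$ is symmetric and preserves $V$, so it has an eigenvalue on $V$ at least this large. ∎
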